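\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times,algorithm,algorithmic}
\usepackage[margin=1.2in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\JSD}{\mathrm{JSD}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}

\title{Adversarial Nets Can Collapse from Every Initialization\\ When the Discriminator Is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We exhibit a broad setting in which adversarial training fails although the discriminator is exactly optimal at every step. The generator is a rectifier or maxout network of any width and depth, fed with uniform noise of the same dimension as the data. It is trained by minibatch backpropagation with small diminishing step sizes and optional momentum, on either the minimax or the non-saturating objective. For Gaussian and similar smooth unimodal data, the Jensen--Shannon divergence converges almost surely to $\log 2$, its \emph{largest} possible value, from every initialization. For a wider class of data, including all nondegenerate Gaussian mixtures, its limit superior has a positive lower bound that does not depend on the network. The reason is that backpropagation misses the jumps of the generator's density, and their total effect does not shrink as capacity grows. The dimension condition is sharp. With one more noise coordinate and leaky rectifier layers wider than the data, backpropagation gives the correct gradient at almost every parameter.
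\end{abstract}

\section{Introduction}

The theory of generative adversarial nets rests on a division of labor: the discriminator measures how the model differs from the data, and the generator follows its advice. Goodfellow et al.~\cite{gan} showed that an optimal discriminator reduces their game to minimizing
\[
C(G)=-\log 4+2\,\JSD(p_{\rm data}\,\|\,p_g),
\]
and argued in their Proposition~2 that small descent steps in the space of densities then converge to the data distribution. Their training algorithm takes its steps by backpropagation through a multilayer perceptron. The gap they point out between the two is that a perceptron has several critical points. This suggests that a large enough generator, started close enough to the data and advised by a perfect discriminator, should stay close to the data.

We show that this is false for piecewise linear generators whose noise is uniform and has the dimension of the data. For smooth unimodal data, training with small steps converges to the global \emph{maximum} of $C(G)$, for every width, depth and initialization (Theorem~\ref{thm:collapse}). With the non-saturating objective, all noise vectors end up mapped to the mode. This is the collapse that \cite{gan} calls the Helvetica scenario and attributes to a discriminator that is updated too rarely. For multimodal data satisfying mild smoothness and tail conditions, we prove a lower bound on the error that no amount of capacity reduces (Theorem~\ref{thm:lower}). These networks can approximate the data arbitrarily well, so the failure belongs to the training signal. The algorithm is undefined at samples where the generator's Jacobian is singular, and there we use its natural limit (Section~\ref{sec:setting}).

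The mechanism is simple. The logit of the optimal discriminator is $\log p_{\rm data}-\log p_g$. The first term attracts samples toward likely regions, and the second keeps them apart. A piecewise linear image of uniform noise has a staircase density, so the second term has zero gradient at every sample. A finer staircase is closer to the data, but its steps are just as flat.

We also examine three repairs. Continuous discriminators close to the optimum generally have gradients with a large second moment. Gaussian noise does not in general restore a fixed point near the data, at least among injective Lipschitz generators. One extra noise coordinate does restore the correct gradient for generic leaky rectifier networks (Theorem~\ref{thm:extra}).

\section{Related work}

Many known failures of adversarial training come from a discriminator that is not optimal. Mode collapse is commonly explained this way, and unrolling the discriminator is a proposed remedy~\cite{tutorial,unrolled}. Gradient descent--ascent can fail near an equilibrium~\cite{mescheder}. In a Gaussian mixture model, Li et al.~\cite{li} prove convergence with an optimal discriminator and observe failure with first-order updates. Farnia and Ozdaglar~\cite{farnia} show that Nash equilibria need not exist, which does not prevent descent on $C(G)$.

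With an optimal discriminator, the known results for smooth densities are positive. The minimax update is the gradient of $C(G)$, and the non-saturating update is the gradient of $2\,\mathrm{KL}(\frac{p_g+p_{\rm data}}{2}\|p_{\rm data})$~\cite{arjovsky,shannon}. Chu et al.~\cite{chu} derive stationarity guarantees from smoothness of the optimal discriminator, and Huang and Zhang~\cite{huang} prove convergence of the non-parametric gradient flow.

The closest negative result is that of Arjovsky and Bottou~\cite{arjovsky}. When the noise has lower dimension than the data, $p_g$ is singular, $C(G)$ is constant, and the minimax gradient vanishes as the discriminator improves. Franceschi et al.~\cite{franceschi} note that an optimal discriminator's gradient is undetermined on finite samples. In our setting the two distributions may overlap almost perfectly, and the gradient at a sample from a full-rank piece is almost surely well defined. It points the wrong way. To our knowledge, no earlier result shows that the exact optimal discriminator destroys an arbitrarily good generator at every width and depth.

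Several ingredients are known. Lee et al.~\cite{lee} showed that pathwise gradients of discontinuous integrands omit a boundary term. Balestriero et al.~\cite{balestriero} give the density of a piecewise affine generator. Our identity \eqref{eq:euler} is a sum of the layer-balancing identities of Du et al.~\cite{du}, and we handle momentum with the auxiliary sequence of~\cite{ghadimi}. Theorem~\ref{thm:extra} uses the fact, familiar from polyhedral splines, that projecting a polytope to a lower dimension smooths its density. What is new is that the omitted term has a definite sign, survives the limit of large capacity, and determines the outcome of training.

\section{Adversarial nets with an optimal discriminator}
\label{sec:setting}

We write $p$ for the density of $p_{\rm data}$ on $\R^d$. The letter $K$ denotes constants that may change from line to line. Except in Section~\ref{sec:noise}, we make the following assumption.

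\medskip\noindent
\textbf{Assumption A.} The density $p$ is positive and $C^1$, has a finite fourth moment, and satisfies $|\nabla\log p(x)|\le K(1+|x|)$. For some $\mu\in\R^d$ and $B\ge0$,
\[
s(x):=-(x-\mu)\cdot\nabla\log p(x)\ \ge\ -B\qquad\text{for all }x.
\]

Every finite mixture of nondegenerate Gaussians satisfies this. We call $p$ \emph{unimodal} if $s(x)>0$ for all $x\ne\mu$, as for a single Gaussian, and then we take $B=0$. Integration by parts gives $\E_p s=d$. The variance $I=\Var_p(s)$ is finite, and is the Fisher information for scale. Translating the data only shifts the generator's output bias, so we assume $\mu=0$.

The noise $z$ is uniform on $[-1,1]^d$. The generator has parameters $\theta=(W_l,b_l)_{l=1}^L$ and computes
\[
h_0=z,\qquad u_l=W_lh_{l-1}+b_l,\qquad h_l=\phi_l(u_l)\quad(l<L),\qquad G_\theta(z)=u_L\in\R^d .
\]
Each $\phi_l$ is a layer of rectifier, leaky rectifier or maxout units. Thus $\phi_l$ is continuous and $\phi_l(u)=S_l(u)u$, where the matrix $S_l(u)$ used by backpropagation is constant on each of finitely many convex sets. The noise cube therefore splits into at most $N$ convex \emph{cells}, with $N$ depending only on the architecture. On a cell $P$ the generator is affine with some matrix $A_P$. We call $P$ \emph{regular} if $\det A_P\neq0$. The absolutely continuous part of $p_g$ has density
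\begin{equation}\label{eq:q}
q=2^{-d}\sum_{P\text{ regular}}\frac{\mathbf 1_{G(P)}}{|\det A_P|}.
\end{equation}
Any other cells contribute a singular part, carried by a closed null set.

The discriminator maximizes $V(G,D)=\E_p\log D+\E_{p_g}\log(1-D)$, and $C(G)$ is the maximum. By Proposition~1 of \cite{gan}, the maximizer is $D^*=p/(p+q)$, with $D^*=0$ on the singular set. The generator ascends either $-\log(1-D^*)$, the \emph{minimax} objective, or $\log D^*$, the \emph{non-saturating} objective. We call the gradient of this function at a generated point the \emph{signal} $y(z)$. We write $J(z)$ for the Jacobian of $G_\theta(z)$ in $\theta$ computed by backpropagation. Algorithm~\ref{alg} is the procedure of \cite{gan} with its inner loop solved exactly. A \emph{fixed point} is a parameter at which $\E[J(z)^\top y(z)]=0$.

\begin{algorithm}[ht]
\caption{Generator training against the optimal discriminator, with minibatch size $m\ge1$, momentum $\beta\in[0,1)$, deterministic step sizes $\gamma_t>0$, and $\theta_{-1}=\theta_0$.}
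\label{alg}
\begin{algorithmic}
\FOR{$t=0,1,2,\dots$}
\STATE Let $D^*$ be the optimal discriminator for $G_{\theta_t}$.
\STATE Draw independent noise vectors $z^{(1)},\dots,z^{(m)}$ and set $g_t=\frac1m\sum_i J(z^{(i)})^\top y(z^{(i)})$.
\STATE Set $\theta_{t+1}=\theta_t+\beta(\theta_t-\theta_{t-1})+\gamma_tg_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $z$ in a regular cell the signal is almost surely an ordinary derivative, given by \eqref{eq:signal} below. On other cells $D^*$ has no derivative. There we define the signal by \eqref{eq:signal} with $D^*=0$, its limit as $q\to\infty$. This convention can often be avoided. For leaky rectifiers of width at least $d$, each possible $\det A_P$ is a nonzero polynomial in $\theta$. Hence all of them are nonzero at almost every $\theta_0$, and when $\beta=0$ all but finitely many choices of each $\gamma_t$ keep them so.

\section{Theoretical Results}

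Section~\ref{sec:signal} computes the signal and derives an inequality that every run with small steps obeys. Sections~\ref{sec:collapse} and~\ref{sec:lower} apply it to unimodal and to general data. Sections~\ref{sec:disc} and~\ref{sec:noise} consider changes to the discriminator and to the noise.

\subsection{The signal of the optimal discriminator}
\label{sec:signal}

We use the inner product
\[
\langle\theta,\theta'\rangle=\sum_{l=1}^L\Big(\operatorname{tr}(W_l^\top W_l')+l\,b_l\cdot b_l'\Big)
\]
and its norm $\|\cdot\|$. The weights $l$ enter only the analysis. The algorithm uses ordinary gradients.

\begin{proposition}\label{prop:signal}
For almost every $z$, with $x=G_\theta(z)$,
\begin{equation}\label{eq:signal}
y(z)=c(x)\nabla\log p(x),\qquad
c=\begin{cases}D^*&\text{(minimax)},\\ 1-D^*&\text{(non-saturating)},\end{cases}
\end{equation}
and
\begin{equation}\label{eq:euler}
\langle\theta,J(z)^\top y(z)\rangle=L\,x\cdot y(z)=-L\,c(x)s(x).
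\end{equation}
\end{proposition}

\begin{proof}
For $z$ in a regular cell, $x$ almost surely avoids the singular set and the boundaries of the polytopes in \eqref{eq:q}. So $q$ is a positive constant near $x$, and the logit of $D^*$ has gradient $\nabla\log p$ there. The two objectives have derivatives $D^*$ and $1-D^*$ with respect to the logit. This gives \eqref{eq:signal}.

Backpropagation sets $\delta_L=y$ and $\delta_l=S_l^\top W_{l+1}^\top\delta_{l+1}$. The components of $J^\top y$ are $\delta_lh_{l-1}^\top$ for $W_l$ and $\delta_l$ for $b_l$. Put $a_l=\delta_l\cdot W_lh_{l-1}$ for $l\le L$ and $a_{L+1}=y\cdot x$. Since $h_l=S_lu_l$, we have $a_{l+1}=\delta_l\cdot u_l=a_l+\delta_l\cdot b_l$. Therefore
\[
\langle\theta,J^\top y\rangle=\sum_{l=1}^L\big(a_l+l(a_{l+1}-a_l)\big)=L\,a_{L+1}.\qedhere
\]
\end{proof}

The norm of the parameters thus shrinks, on average, at a rate proportional to
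\[
R(\theta)=\int s\,d\lambda,\qquad \lambda:=c\,p_g .
\]
In particular, $R=0$ at every fixed point. If $p_g$ is close to $p$, however, then $\lambda$ is close to $p/2$ and we expect $R\approx d/2$. The next result shows that $R$ cannot stay bounded away from zero on the positive side. Let $\Gamma_t=\sum_{j<t}\gamma_j$.

\begin{proposition}\label{prop:budget}
There is $\varepsilon_0>0$, depending only on $p$, the architecture, $\theta_0$ and $\beta$, with the following property. Suppose that
\begin{equation}\label{eq:steps}
\Gamma_t\to\infty\qquad\text{and}\qquad\sum_t\gamma_t^2(1+B\Gamma_t)^{2L}\le\varepsilon_0 .
\end{equation}
Then almost surely
\begin{equation}\label{eq:budget}
\sup_T\ \sum_{t<T}\gamma_tR(\theta_t)<\infty .
\end{equation}
If $B=0$, then also $\|\theta_t\|^2\le\|\theta_0\|^2+1$ for all $t$, and
\begin{equation}\label{eq:slow}
\|\theta_{t'}-\theta_t\|\le K(\Gamma_{t'}-\Gamma_t)+o(1)\qquad\text{as }t\to\infty,\text{ uniformly in }t'\ge t .
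\end{equation}
\end{proposition}

Condition \eqref{eq:steps} holds for $\gamma_t=\gamma/(t+1)$ with small $\gamma$. For $B=0$ it is the usual stochastic approximation condition, with $\sum_t\gamma_t^2$ small.

\begin{proof}
Let $\widehat R_t\ge-B$ be the minibatch average of $cs$ at step $t$. Its conditional mean is $R(\theta_t)$, and $\langle\theta_t,g_t\rangle=-L\widehat R_t$. We have $|G_\theta(z)|\le K(1+\|\theta\|)^L$ and $\|J(z)\|\le K(1+\|\theta\|)^{L-1}$. Assumption A then gives
\begin{equation}\label{eq:growth}
\|g_t\|+|\widehat R_t|\le K(1+\|\theta_t\|^2)^L .
\end{equation}
Put $\Delta_t=\theta_t-\theta_{t-1}$ and $v_t=\theta_t+\frac{\beta}{1-\beta}\Delta_t$. Then
\[
v_{t+1}=v_t+\frac{\gamma_tg_t}{1-\beta},\qquad \theta_t=(1-\beta)v_t+\beta\theta_{t-1}.
\]
So $\theta_t$ is a convex combination of $v_0,\dots,v_t$, and
\[
\|v_{t+1}\|^2-\|v_t\|^2=-\frac{2L\gamma_t\widehat R_t}{1-\beta}+\frac{2\beta\langle\Delta_t,\gamma_tg_t\rangle+\|\gamma_tg_t\|^2}{(1-\beta)^2}.
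\]
Let $E_T=\sum_{t<T}\|\gamma_tg_t\|^2$. Since $\Delta_t=\sum_{j<t}\beta^{t-1-j}\gamma_jg_j$, Young's convolution inequality gives $\sum_{t\le T}\|\Delta_t\|^2\le E_T/(1-\beta)^2$. Summing and applying Cauchy--Schwarz,
\begin{equation}\label{eq:energy}
\|v_T\|^2+\frac{2L}{1-\beta}\sum_{t<T}\gamma_t\widehat R_t\le\|\theta_0\|^2+\frac{3E_T}{(1-\beta)^3}.
\end{equation}

We prove by induction that $\|v_t\|^2$, and hence $\|\theta_t\|^2$, is at most the nondecreasing quantity
\[
\rho_t=\|\theta_0\|^2+1+\frac{2LB\,\Gamma_t}{1-\beta}.
\]
If this holds for $t<T$, then \eqref{eq:growth} and \eqref{eq:steps} give $E_T\le K\varepsilon_0$, with $K$ independent of $T$ and of the step sizes. For small $\varepsilon_0$ the last term of \eqref{eq:energy} is at most $1$. Since $\widehat R_t\ge-B$, the bound follows for $t=T$.

Now \eqref{eq:energy} shows that $\sum_{t<T}\gamma_t\widehat R_t\le(1-\beta)(\|\theta_0\|^2+1)/(2L)$ for every $T$. By \eqref{eq:growth} and \eqref{eq:steps}, the martingale $\sum_{t<T}\gamma_t(\widehat R_t-R(\theta_t))$ is bounded in $L^2$, so it converges almost surely. This proves \eqref{eq:budget}. If $B=0$, then $\rho_t$ is constant and $g_t$ is bounded. Thus $\|v_{t'}-v_t\|\le K(\Gamma_{t'}-\Gamma_t)$, and $\Delta_t\to0$ gives \eqref{eq:slow}.
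\end{proof}

\subsection{Convergence to the global maximum of $C(G)$}
\label{sec:collapse}

\begin{theorem}\label{thm:collapse}
Let $p$ be unimodal and satisfy Assumption A, and let the noise be uniform on $[-1,1]^d$. Fix any architecture as in Section~\ref{sec:setting}, any $\theta_0$, $m$ and $\beta$, and step sizes satisfying \eqref{eq:steps}. For either objective, almost surely, the volume of the range of $G_{\theta_t}$ tends to $0$, and
\[
\JSD(p\,\|\,p_{g_t})\to\log2,\qquad C(G_{\theta_t})\to0=\max_GC(G).
\]
For the non-saturating objective, moreover, $\sup_z|G_{\theta_t}(z)-\mu|\to0$ almost surely.
\end{theorem}

\begin{proof}
Here $R\ge0$, so $\sum_t\gamma_tR(\theta_t)<\infty$ almost surely. We consider only parameters in the ball $\|\theta\|^2\le\|\theta_0\|^2+1$. On this ball, $G_\theta(z)$ lies in a fixed compact set and is $\Lambda$-Lipschitz in each of $\theta$ and $z$, for some $\Lambda$.

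Call a set of parameters \emph{costly} if there are $\eta,\kappa>0$ such that $R\ge\kappa$ within distance $\eta$ of it. A costly set is visited only finitely often. Indeed, after a visit at a large time $t$, \eqref{eq:slow} keeps $\theta_{t'}$ within distance $\eta$ as long as $\Gamma_{t'}-\Gamma_t\le\eta/(2K)$. Hence $\sum_{t'\ge t}\gamma_{t'}R(\theta_{t'})\ge\kappa\eta/(2K)$, whereas the tails of this series tend to $0$.

We claim that for each $w>0$ the parameters whose range has volume at least $w$ form a costly set. For such a $\theta$, some cell $P$ has an image of volume at least $w/N$. This image is convex and lies in the fixed compact set. It therefore contains a closed ball $\mathcal B(x_0,2r)$, with $r>0$ independent of $\theta$. Let $\chi:\mathcal B(x_0,2r)\to P$ be the affine inverse of $G_\theta$, and let $\|\theta'-\theta\|\le r/\Lambda$. For $x\in\mathcal B(x_0,r)$, the continuous map
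\[
\xi\mapsto x+\xi-G_{\theta'}(\chi(\xi))
\]
sends $\mathcal B(x_0,2r)$ into itself. A Brouwer fixed point of it satisfies $G_{\theta'}(\chi(\xi))=x$. So the range of $G_{\theta'}$ contains $\mathcal B(x_0,r)$.

By \eqref{eq:q}, the density $q$ for $\theta'$ is at least $(2\Lambda)^{-d}$ almost everywhere on this range. The density of $\lambda$ is $pq/(p+q)$ or $q^2/(p+q)$. Both increase with $q$, so both are at least a fixed positive constant on $\mathcal B(x_0,r)$. The integral of $s$ over $\mathcal B(x_0,r)$ is positive and continuous in $x_0$, hence bounded below on the compact set. Thus $R(\theta')\ge\kappa>0$, proving the claim.

It follows that the volume of the range tends to $0$. The range has $p_g$-probability $1$ and $p$-probability tending to $0$. Applying the data processing inequality to its indicator gives $\JSD\to\log2$.

Now take the non-saturating objective. We show that $\{\theta:\sup_z|G_\theta(z)|\ge3r\}$ is costly for each $r>0$. If $\theta'$ is within $r/\Lambda$ of this set, the Lipschitz bound gives $|G_{\theta'}(z)|\ge r$ with probability at least some fixed $\pi>0$. On this event $s\ge s_0>0$, by compactness. For $0<a\le\frac12$,
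\[
p_g(c<a)=\int_{q<a(p+q)}q\ \le\ \frac{a}{1-a}\ \le\ 2a .
\]
Taking $a=\pi/4$ gives $R(\theta')\ge s_0\pi^2/8$. Hence $G_{\theta_t}\to0$ uniformly.
\end{proof}

\subsection{A lower bound that does not depend on capacity}
\label{sec:lower}

For multimodal data, samples in a valley can be pulled away from $\mu$, and $R$ can be negative. This cannot happen when $p_g$ is close to $p$. Let $\TV\in[0,1]$ denote total variation distance, and put
\[
\tau_0=\min\Big\{\frac{d^2}{8(d^2+I)},\ \frac{d}{8B}\Big\},\qquad\text{where } d/0=\infty .
\]

\begin{theorem}\label{thm:lower}
Let $p$ satisfy Assumption A, let the noise be uniform on $[-1,1]^d$, and fix any architecture as in Section~\ref{sec:setting}. For either objective, every fixed point has $\TV(p,p_g)>\tau_0$. For any $\theta_0$, $m$, $\beta$ and step sizes satisfying \eqref{eq:steps}, almost surely $\TV(p,p_{g_t})>\tau_0$ infinitely often, and so
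\[
\limsup_t\JSD(p\,\|\,p_{g_t})\ge\tau_0^2/2 .
\]
For the minimax objective we also have, almost surely,
\begin{equation}\label{eq:strong}
\limsup_t\JSD(p\,\|\,p_{g_t})\ \ge\ \Big(1-\sqrt{\frac{2I}{d^2+2I}}\Big)\log2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $\tau=\TV(p,p_g)$. For the two objectives, the density of $\lambda$ minus $p/2$ equals
\[
(q-p)\,\frac{p}{2(p+q)}\qquad\text{and}\qquad(q-p)\,\frac{p+2q}{2(p+q)},
\]
respectively. Both fractions lie in $[0,1]$, and the singular part of $\lambda$ is at most that of $p_g$. Therefore $\lambda=p/2-a+b$, where $a$ is a function with $0\le a\le p/2$ and $\int a\le\tau$, and $b$ is a positive measure of mass at most $\tau$. By Cauchy--Schwarz and $s\ge-B$,
\[
R\ \ge\ \frac d2-\sqrt{\frac{(d^2+I)\,\tau}{2}}-B\tau .
\]
If $\tau\le\tau_0$, then $R\ge d/8$. This is impossible at a fixed point. By \eqref{eq:budget} and $\Gamma_t\to\infty$, it also cannot hold for all large $t$. Pinsker's inequality gives $\JSD\ge\tau^2/2$.

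For the minimax objective, put $u=q/(p+q)$ and $M=\E_pu$, so that $R=\E_p[us]$. Since $pu=q(1-u)$ and $\int q\le1$, Cauchy--Schwarz gives
\[
M-\E_pu^2=\int q(1-u)^2\ \ge\ \Big(\int q(1-u)\Big)^2=M^2 .
\]
Hence $\Var_p(u)\le M(1-2M)$, which also shows $M\le\frac12$. It follows that
\[
R=dM+\mathrm{Cov}_p(u,s)\ \ge\ dM-\sqrt{I\,M(1-2M)} .
\]
The right side is continuous in $M$ and positive for $I/(d^2+2I)<M\le\frac12$. So \eqref{eq:budget} forces $\liminf_tM_t\le I/(d^2+2I)$. Finally, the binary entropy in nats satisfies $H(u)\le2\log2\,\sqrt{u(1-u)}$~\cite{lin}. Thus
\[
\JSD=\log2-\frac12\int(p+q)H(u)\ \ge\ \Big(1-\int\sqrt{pq}\Big)\log2\ \ge\ \big(1-\sqrt{2M}\big)\log2,
\]
where the last step is Cauchy--Schwarz with $M=\int pq/(p+q)$. This proves \eqref{eq:strong}.
\end{proof}

\subsection{Continuous discriminators}
\label{sec:disc}

The same runs occur with differentiable discriminators that are as close to optimal as we like. Suppose that all cells are regular, and use $p/(p+q_\delta)$ in place of $D^*$, where $q_\delta$ is a radial mollification of $q$ at scale $\delta$. This discriminator equals $D^*$ at distance more than $\delta$ from the jumps of $q$. Its value tends to $C(G)$ as $\delta\to0$ by dominated convergence, because $q_\delta$ is bounded below on the polytopes in \eqref{eq:q}, uniformly in small $\delta$.

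Given tolerances $\varepsilon_t>0$ and $\eta>0$, choose $\delta$ at step $t$ so small that the discriminator is $\varepsilon_t$-optimal and the minibatch lands within $\delta$ of a jump with probability at most $\eta2^{-t-1}$. With probability at least $1-\eta$, the run then coincides with Algorithm~\ref{alg} for as long as all cells remain regular.

For a fixed $\delta$, the jumps do contribute to the expected signal, through rare and very large samples. No choice of an accurate continuous discriminator avoids large signals.

\begin{proposition}\label{prop:moment}
Suppose that all cells of $G$ are regular, and that $q$ takes different positive values on the two sides of some flat $(d-1)$-dimensional patch. There is $\kappa>0$, depending on $G$ and $p$, such that the following holds for all small $\varepsilon>0$. For either objective, the signal of every locally Lipschitz $D:\R^d\to(0,1)$ with $V(G,D)\ge C(G)-\varepsilon$ satisfies $\E|y(z)|^2\ge\kappa/\varepsilon$.
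\end{proposition}

\begin{proof}
Let $e=D-D^*$. The gap $C(G)-V(G,D)$ is the integral against $p+q$ of the KL divergence from Bernoulli$(D^*)$ to Bernoulli$(D)$. By Pinsker's inequality, $2\int pe^2\le\varepsilon$.

Take a small slab $\Sigma\times(-\delta_0,\delta_0)$ around the patch, with coordinates $(\xi,t)$. Choose it so that $q$ is positive and constant on each half, and $|D^*(\xi,t)-D^*(\xi,-t)|\ge a>0$ for $0<t<\delta_0$. For $0<t<\delta\le\delta_0$ and almost every $\xi$, the triangle inequality and Cauchy--Schwarz give
\[
a^2\le3e(\xi,t)^2+3e(\xi,-t)^2+6\delta\int_{-\delta}^{\delta}|\nabla D(\xi,t')|^2dt' .
\]
The signal is $\nabla D/(1-D)$ or $\nabla D/D$, so its norm is at least $|\nabla D|$. Integrating over $\Sigma\times(0,\delta)$ yields
\[
a^2|\Sigma|\,\delta\le K_1\varepsilon+K_2\,\delta^2\,\E|y(z)|^2
\]
for constants $K_1,K_2>0$. Take $\delta=2K_1\varepsilon/(a^2|\Sigma|)$.
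\end{proof}

\subsection{Other noise distributions}
\label{sec:noise}

With Gaussian noise, $\nabla\log p_g$ no longer vanishes at the samples. It still omits the variation of the Jacobian determinant, and this can be enough to exclude fixed points near the data.

\begin{proposition}\label{prop:gauss}
Let $z\sim\mathcal N(0,\mathrm{Id}_d)$. Let $p$ be positive and $C^1$, with $\nabla\log p$ of polynomial growth and $\Var_p(\log p)<d/2$. For each $\Lambda$ there is $\varepsilon>0$ such that, for either objective, no injective $\Lambda$-Lipschitz generator with $\TV(p,p_g)<\varepsilon$ is a fixed point, whatever its width and depth.
\end{proposition}

\begin{proof}
Let $G$ be injective and put $\psi=\log p\circ G$. Inside a cell with matrix $A$, we have $\nabla\log p_g(G(z))=-A^{-\top}z$. The signal is therefore $y=c\,(\nabla\log p(G(z))+A^{-\top}z)$, with $c$ as in \eqref{eq:signal}. Pairing the $W_1$-component of the update with $W_1$ gives $\delta_1\cdot W_1z=y\cdot Az$. So a fixed point satisfies
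\begin{equation}\label{eq:gauss}
\E\big[c\,(z\cdot\nabla\psi+|z|^2)\big]=0 .
\end{equation}

Suppose that $G_j$ are injective $\Lambda$-Lipschitz fixed points with $\TV(p,p_{g_j})\to0$. The points $G_j(0)$ are bounded, since otherwise a fixed amount of mass would escape to infinity. Hence $|\psi_j|$ and $|\nabla\psi_j|$ are bounded by one polynomial in $|z|$. Also $\E|c-\frac12|\le\TV(p,p_{g_j})\to0$ and $0\le c\le1$. Thus \eqref{eq:gauss} gives $\E[z\cdot\nabla\psi_j]\to-d$.

On the other hand, Gaussian integration by parts and $\Var(|z|^2)=2d$ give
\[
\E[z\cdot\nabla\psi_j]=\E[(|z|^2-d)\psi_j]\ \ge\ -\sqrt{2d\,\Var(\psi_j)} .
\]
By uniform integrability, $\Var(\psi_j)\to\Var_p(\log p)<d/2$. This is a contradiction.
\end{proof}

The constant $d/2$ cannot be increased. Gaussian data have $\Var_p(\log p)=d/2$, and an affine generator that matches them is a fixed point.

We now return to uniform noise, but give it more coordinates than the data.

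\begin{theorem}\label{thm:extra}
Let $p$ be positive and $C^1$, and let $z$ be uniform on $[-1,1]^n$ with $n\ge d+1$. Let all hidden layers consist of leaky rectifiers and have width at least $d+1$. For Lebesgue almost every $\theta$, the distribution $p_g$ has a Lipschitz density, and
\[
\E[J(z)^\top y(z)]=\begin{cases}-\nabla_\theta C(G_\theta)&\text{(minimax)},\\[2pt] -\nabla_\theta\,2\,\mathrm{KL}\big(\tfrac{p+p_g}{2}\,\big\|\,p\big)&\text{(non-saturating)}.\end{cases}
\]
At these parameters the non-saturating signal is bounded.
\end{theorem}

\begin{proof}
Fix a slope for every hidden unit. This determines the matrix $A=W_LS_{L-1}\cdots S_1W_1$ and the gradient in $z$ of each unit's pre-activation. Let $\nu$ be one of these gradients or a coordinate vector of $\R^n$. Let $U$ be the set of $\theta$ for which $\binom{A}{\nu^\top}$ has rank $d+1$ for every choice of slopes and of $\nu$.

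Each of these finitely many conditions says that a polynomial in $\theta$ is nonzero, and each holds for some $\theta$. To see this, route $d$ noise coordinates to the output along disjoint paths. If $\nu$ belongs to a unit, avoid that unit and route a further coordinate to it. If $\nu$ is a coordinate vector, avoid that coordinate. The widths allow this, and all slopes are nonzero. So $U$ is open and has full measure.

Let $\theta\in U$, and let $P$ be a cell of positive volume, on which $G(z)=Az+b$. For a test function $\varphi$ on $\R^d$, a vector $e\in\R^d$, and $\zeta$ with $A\zeta=e$, the divergence theorem gives
\[
\int_P\partial_e\varphi(Az+b)\,dz=\int_{\partial P}\varphi(Az+b)\,\zeta\cdot\mathbf n\,dS .
\]
Each facet of $P$ is normal to one of the vectors $\nu$, and $A$ maps $\nu^\perp$ onto $\R^d$. So the surface measure of each facet is mapped to a measure with bounded density. Summing over cells shows that the distributional gradient of $p_g$ is bounded. Hence $p_g$ has a Lipschitz density $q$, with a Lipschitz constant that is locally bounded on $U$. The non-saturating signal $(q\nabla\log p-\nabla q)/(p+q)$ is then bounded on the support of $q$.

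Up to an additive constant, the two criteria are $\Phi(\theta)=\int F(p,q)\,dx$, where respectively
\[
F(p,q)=p\log\frac{p}{p+q}+q\log\frac{q}{p+q}\qquad\text{and}\qquad F(p,q)=(p+q)\log\frac{p+q}{p}.
\]
Their derivatives $F_q$ are $\log(1-D^*)$ and $1-\log D^*$. In both cases $-\nabla_x[F_q(p,q)]$ is the signal.

Take a segment $\theta+t\xi$, $0\le t\le1$, inside $U$. Along it, define the flux $j_t(x)=q_t(x)\,\E[J(z)\xi\mid G_{\theta+t\xi}(z)=x]$. Then $|j_t|\le K|\xi|q_t$ and $\partial_tq_t+\operatorname{div}j_t=0$ in distributions. Let $j_t^\epsilon$ be a mollification of $j_t$ in $x$, and let $q_t^\epsilon$ be $\epsilon$ plus the same mollification of $q_t$. Work on a fixed ball whose interior contains the supports of all the mollifications. Differentiating in $t$ and integrating by parts,
\[
\int F(p,q_1^\epsilon)\,dx-\int F(p,q_0^\epsilon)\,dx=\int_0^1\!\!\int\nabla_x\big[F_q(p,q_t^\epsilon)\big]\cdot j_t^\epsilon\,dx\,dt .
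\]
In both cases the integrand is bounded by $K|\xi|(|\nabla q_t^\epsilon|+q_t^\epsilon)$, hence by a constant. As $\epsilon\to0$, it converges almost everywhere on $\{q_t>0\}$ to the unmollified expression. On $\{q_t=0\}$ it tends to $0$ almost everywhere, since $\nabla q_t=0$ almost everywhere there. By dominated convergence,
\[
\Phi(\theta+\xi)-\Phi(\theta)=-\int_0^1\xi\cdot\E[J^\top y]\Big|_{\theta+t\xi}\,dt .
\]
The expectation is locally bounded on $U$. So $\Phi$ is locally Lipschitz there, and Fubini's theorem gives $\nabla\Phi=-\E[J^\top y]$ almost everywhere.
\end{proof}

\section{Examples}

The smallest example is $G(z)=\theta z$ with standard Gaussian data in one dimension. The criterion $C$ is minimized at a nonzero scale, but the expected update is $-\theta\,\E[c\,z^2]$, which always points toward $0$. Here the lost force sits at the two ends of the support of $p_g$.

One might expect the effect to fade as the generator improves, and these generators can be arbitrarily good. Approximate $p$ in total variation by a finite mixture of uniform distributions on cubes of side $h$. Let
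\[
G(z)=w(z_1)+\tfrac h2(0,z_2,\dots,z_d),
\]
where the piecewise linear curve $w$ traverses the first axis of each cube at constant speed. It spends time proportional to the cube's weight there, and very little time between cubes. This $G$ has one hidden layer of rectifiers, and its error is as small as we wish. For Gaussian data, Theorem~\ref{thm:collapse} says that training from it still ends at $\JSD=\log2$.

For a multimodal example, let the $d$ coordinates be independent copies of one nondegenerate Gaussian mixture on the line. Then $I=dI_1$ for a constant $I_1$. For the minimax objective, \eqref{eq:strong} gives
\[
\limsup_t\JSD(p\,\|\,p_{g_t})\ge\big(1-\sqrt{2I_1/d}\,\big)\log2,
\]
which approaches the worst possible value as $d$ grows.

Proposition~\ref{prop:gauss} applies to $p\propto\exp(-\sum_ix_i^4)$, for which $\Var_p(\log p)=d/4$. The coordinatewise increasing map from the Gaussian to $p$ is Lipschitz. Its piecewise linear interpolants, extended with positive slope, are injective and uniformly Lipschitz, and their errors tend to $0$ in total variation. None of the sufficiently accurate ones is a fixed point.

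Finally, the results extend to a fixed smooth invertible output nonlinearity $\sigma$, such as a sigmoid. Density ratios are invariant under $\sigma$, so the algorithm is the one above, with $p$ replaced by the density of $\sigma^{-1}(x)$. The assumptions then apply to that density.

\section{Advantages and disadvantages}

Piecewise linear units make backpropagation through the generator easy. Our results identify a matching disadvantage: the density they produce can be too rough for backpropagation through the optimal discriminator. Table~\ref{tab} shows how this depends on the dimension of the noise.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l|l}
Noise dimension & $p_g$ & Training against $D^*$ & Source\\\hline
$n<d$ & singular & $C(G)$ is constant & \cite{arjovsky}\\
$n=d$ & piecewise constant density & bounded away from $p$ infinitely often & Theorems~\ref{thm:collapse}, \ref{thm:lower}\\
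$n>d$ & Lipschitz density & correct expected gradient & Theorem~\ref{thm:extra}
\end{tabular}
\caption{\small Leaky rectifier generators of width greater than $d$, with uniform noise and data satisfying Assumption A. Descriptions of $p_g$ and the last row hold at almost every parameter. The middle row assumes \eqref{eq:steps}.}
\label{tab}
\end{table}

The results do not contradict Proposition~2 of \cite{gan}, whose updates are descent steps in the space of densities. They show that it cannot be transferred to backpropagation by adding capacity, initializing well, or shrinking the step sizes.

They also concern the same idealization as that proposition. We do not claim that training collapses with a fixed, moderately smooth discriminator, which can average over the jumps. Proposition~\ref{prop:gauss} covers only fixed points of injective Lipschitz generators. Theorem~\ref{thm:extra} identifies the gradient and does not assert convergence.

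\section{Conclusions and future work}

Several questions remain open:
\begin{enumerate}
\item \emph{Multimodal data.} Does the divergence tend to $\log2$ under Assumption A alone?
\item \emph{Gaussian noise.} Can non-injective generators have stable fixed points arbitrarily close to any smooth density?
\item \emph{Discriminator resolution.} How should the smoothing scale of the discriminator depend on the generator's width and on the minibatch size?
\item \emph{Other optimizers.} Our argument uses a quadratic norm, and does not cover coordinatewise adaptive methods.
\end{enumerate}
For piecewise linear generators, an optimal discriminator and ample capacity are not enough to justify adversarial training. The generator's density must also be regular enough for its samples to detect how it varies.

\end{document}
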